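# Sample Complexity of Actor-Critic with $d$ Policy Parameters: A Threshold at Four and an Irrational Exponent at Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two time-scale actor-critic (AC) with a compatible critic finds a policy with $\|\nabla J\|_2^2\le\epsilon$, up to a regularization term, from $\tilde O(\epsilon^{-2.5})$ samples. Variance reduction lowers this to $O(\epsilon^{-1.5})$. Neither exponent reflects the number $d$ of policy parameters. In this paper, we study the best exponent that any algorithm can attain for a given $d$, when the output must also be essentially no worse than the initial policy. We show that it equals $1$ if and only if $d\le4$, equals $(7+\sqrt{249})/20\approx1.139$ for $d=5$, and equals $3/2$ for every $d\ge12$. For $6\le d\le 11$ we give explicit lower bounds. Without the condition on the initial policy, $3/2$ is optimal for every $d\ge23$. The lower bounds hold for two-state MDPs with a known policy class. The upper bounds use a critic that works at many accuracy scales.

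## 1 Introduction

An AC algorithm (Konda and Tsitsiklis, 2000) improves a parameterized policy using the estimates of a critic. Xu, Wang and Liang (2020a) analyzed the two time-scale version whose critic takes the $d$ coordinates of the score function as base functions. Their Theorem 2 gives $\mathbb E\|\nabla J\|_2^2\le\epsilon+O(\lambda)$ after $\tilde O(\epsilon^{-2.5})$ samples, where $\lambda$ is the critic's regularization constant.

Because the base functions are compatible, this guarantee involves no critic approximation error and no count of states or actions. The only size left in the problem is $d$, which actor and critic share. Later work reduced the exponent to $2$ for AC and to $3/2$ for variance-reduced policy gradient, uniformly in $d$. Estimating a single gradient to the required accuracy has exponent $1$.

*Our aim is to determine how far the exponent can be reduced, by any algorithm, for a policy class with $d$ parameters.*

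### 1.1 Our Contributions

Let $e_d=1$ for $d\le4$, and for $d\ge5$ let
$$e_d=\min\Big\{\frac32,\ \frac{3d-8+\sqrt{17d^2-48d+64}}{4d}\Big\}.$$
We prove that $\epsilon^{-e_d+o(1)}$ samples are necessary in every dimension. We match this bound for $d\le5$ and $d\ge12$. The remaining six dimensions are left open.

| $d$ | $\le4$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | $\ge12$ |
|---|---|---|---|---|---|---|---|---|---|
| lower exponent | **1** | **1.139** | 1.237 | 1.310 | 1.366 | 1.410 | 1.446 | 1.475 | **1.5** |
| upper exponent | **1** | **1.139** | 1.5 | 1.5 | 1.5 | 1.5 | 1.5 | 1.5 | **1.5** |

The proofs rest on two developments.

(a) A high ridge in the objective can be followed cheaply with coarse estimates, so the usual hidden-path instances lose their hardness under noise. We enclose the ridge in nested chambers that keep its contrast low, and we hide the exit of each chamber in a thin plate.

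(b) For the converse, the actor keeps a hierarchy of small sets that contain all better policies, each testable at its own accuracy. It explores them at the coarsest accuracy and asks for finer estimates only on the boundaries of a random tiling.

### 1.2 Related Work

**Sample complexity of AC.** Wu et al. (2020) also obtained the exponent $2.5$. The exponent $2$ was reached by Xu et al. (2020b) and Chen et al. (2021), and with compatible features by Wang et al. (2024).

**Policy gradient.** Shen et al. (2019), Xu, Gao and Gu (2020) and Paczolay et al. (2026) attain $\epsilon^{-3/2}$, written $\epsilon^{-3}$ when $\epsilon$ bounds the unsquared norm. The matching lower bound of Paczolay et al. builds on the high-dimensional instances of Arjevani et al. (2023). As they point out, it concerns a black-box model and does not cover observed MDP trajectories.

**Stationary points in fixed dimension.** With exact queries, this problem was studied by Vavasis (1993), Bubeck and Mikulincer (2020), and Hollender and Zampetakis (2023). We borrow the distance penalty and the use of periodic instances from the last paper. The closest works are three recent preprints. [P1] and [P2] show that gradient descent is optimal in sufficiently large fixed dimension, and [P2] finds the exponent $(\sqrt{13}-1)/2$ in dimension three. [P3] nests short random paths with random start times inside a longer path, as we do. Their queries are exact, whereas the price of our queries depends on their accuracy.

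**Local search.** Sampling before climbing is due to Aldous (1983). Resampling the tail of a hidden path is due to Aaronson (2006), and Lemma 3 is a noisy form of his adversary method. Zhang (2006) used one coordinate as a clock.

## 2 Preliminaries

### 2.1 Problem Formulation

Consider an MDP with general state and action spaces, rewards $r_t\in[0,1]$ and discount factor $\gamma\in(0,1)$. The learner knows a policy class $\{\pi_w:w\in\mathbb R^d\}$ and an initial parameter $w_0$. Let $J(w)=(1-\gamma)\mathbb E_w\sum_t\gamma^tr_t$. We call $w$ an **$\epsilon$-solution** if
$$\|\nabla J(w)\|_2^2\le\epsilon\qquad\text{and}\qquad J(w)\ge J(w_0)-\sqrt\epsilon .$$
The second condition excludes stationary policies that are worse than the starting one. Section 3.3 removes it.

One sample is one transition. Our algorithms use only trajectories from the initial state distribution. Our lower bounds allow transitions from arbitrary state-action pairs.

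### 2.2 A Multi-scale AC Algorithm

The critic divides $\mathbb R^d$ into small cells and estimates the best value in a cell by importance sampling (Lemma 1). The actor then faces the following problem.

There is a function $f:\mathbb Z^d\to\mathbb R\cup\{-\infty\}$ whose domain $\{f>-\infty\}$ is known. A query of **precision** $h\ge1$ at $z$ costs $h^{-2}$. It returns the entry $\hat f_h(z)$ of a fixed table, which is within $h$ of $f(z)$. Write $|\cdot|$ for the sup norm, and call points at distance one neighbors. A **peak** with slack $c$ is a point whose value no neighbor exceeds by more than $c$.

A **climb of size $k$** moves the current point $x$ to some $z$ with $f(z)\ge f(x)$. It correctly reports either that $z$ is a peak or that $f(z)\ge f(x)+k$. An exponent $\alpha\geq 0$ is **achievable** if, for all $k\ge1$, there is a randomized climb with precisions at most $k$, slack independent of $k$, and expected cost $O(k^\alpha)$.

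We use five operations. A procedure stops as soon as one of its subcalls reports a peak.

* **Best$(S,h)$.** Query $S\cup\{x\}$ at precision $h$. Move to the largest answer if it is at least $\hat f_h(x)+3h$. A move gains at least $h$, and afterwards $f(x)\ge\max_Sf-5h$ in either case.
* **Localize$(k)$.** For the rest of the procedure, replace $f$ by $f-|\cdot-x|$ on the ball of radius $\lceil k\rceil$ about the present $x$, and by $-\infty$ elsewhere. If a climb then ends at a peak on the boundary of the ball, the original $f$ has gained $k$. An interior peak is a peak of the original $f$ with slack larger by one.
* **Restrict$(A)$.** Suppose $x\in A$ and every outside neighbor of $A$ has value below $f(x)$. Set $f=-\infty$ outside $A$. Peaks reached afterwards are peaks of the unrestricted function.

A **filter** is a set containing $\{z:f(z)\ge f(x)\}$. Moves, localization and restriction only shrink this superlevel set, so a filter stays valid in all later subcalls.

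* **Hop$(V,h)$.** Mark each point of the domain independently with probability $1/V$. Optionally discard marked points that fail existing filters. Run Best on the rest, and then a climb of size $10h$. Create the filter $U=\{z:\hat f_h(z)\ge\hat f_h(x)-2h\}$, whose membership test costs $h^{-2}$.
* **Finish$(h)$.** List the connected component $A$ of $x$ in the filter just created. Run Restrict$(A)$, Best$(A,h)$, and a climb of size $10h$. This gain is impossible, so the climb returns a peak.

Let $\tau$ be the largest marked value in Hop. Discarded points have value below $f(x)$, so $f(x)\ge\tau+5h$ after the climb. Hence $U\subset\{f>\tau\}$, and Lemma 2 gives
$$\mathbb E|U|\le V.\tag{1}$$
Apart from its climb, Finish therefore has expected cost $O(V/h^2)$.

### 2.3 Technical Assumptions

**Assumption 1.** The policies have positive densities, and the score $\phi_w=\nabla_w\log\pi_w$ satisfies $\|\phi_w(s,a)\|_2\le C_\phi$ and $\|\phi_w(s,a)-\phi_{w'}(s,a)\|_2\le L_\phi\|w-w'\|_2$.

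This is Assumption 1 of Xu et al. (2020a), whose total-variation condition follows from the bounded score. We do not need their ergodicity assumption, and our hard instances satisfy it.

Hidden constants may depend on $d,\gamma,C_\phi,L_\phi$ and on the tolerance $\eta$ in the exponent. Rescaling $w$ changes $C_\phi,L_\phi,\epsilon$ by constant factors. It therefore suffices to prove the lower bounds for one choice of $C_\phi,L_\phi$.

## 3 Main Results

### 3.1 Lower Bound in Every Dimension

**Theorem 1.** *Fix $d$ and $\eta>0$. Any algorithm that finds an $\epsilon$-solution with probability at least $2/3$ on every instance satisfying Assumption 1 needs $\Omega(\epsilon^{-e_d+\eta})$ samples. This holds for one fixed policy class on the action space $\mathbb R^d$, whose Fisher matrix is a constant positive multiple of the identity, and for two-state MDPs that mix in one step.*

Thus five parameters make finding a solution polynomially harder than estimating a gradient. Twelve parameters already force the dimension-free exponent. Neither slow mixing nor an ill-conditioned critic is responsible.

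*Proof Sketch of Theorem 1.* The full proof is in Appendix B.

**Steps 1–2.** *Hiding a path.* We build a random path of length $O(K)$, with $K\asymp\epsilon^{-1/2}$, that contains about $K^\alpha$ random forks. Resampling it from a random fork raises the objective at any given point by only $\tilde O(K^{-2-\alpha})$ in mean square.

**Step 3.** *Excluding other stationary points.* We give an ascent direction everywhere except near the end of the path.

**Step 4.** *Counting samples.* Locating that end takes $\tilde\Omega(K^{2+\alpha})$ samples. Deeper nesting drives $1+\alpha/2$ up to $e_d$. ∎

### 3.2 Convergence Analysis of Multi-scale AC

**Theorem 2.** *Suppose Assumption 1 holds and fix $\eta>0$. For $d\le5$, an $\epsilon$-solution can be found with probability $1-\epsilon^2$ from $O(\epsilon^{-e_d-\eta})$ samples. For every $d$, $\tilde O(\epsilon^{-3/2})$ samples suffice.*

The last statement recovers the known exponent. Since $\nabla J$ is bounded, the same sample sizes give $\mathbb E\|\nabla J\|_2^2=O(\epsilon)$. The constants are large, and the algorithm is meant to identify the exponent.

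*Proof Sketch of Theorem 2.* The full proof is in Appendix C.

**Step 1.** *Recursing on the precision.* Hop followed by Finish achieves every $\alpha>\max\{0,d/2-2\}$. This settles $d\le4$.

**Steps 2–4.** *Refining the exponent.* For $d=5$, we use a given climb to maintain filters at many precisions. These yield a strictly faster climb whenever $5\alpha^2+13\alpha>4$. The same quadratic describes the limit of the lower bound. ∎

### 3.3 Lower Bound for Stationarity Alone

**Theorem 3.** *Let $d\ge5$ and $\eta>0$. With at least $2d-1$ parameters, finding any $w$ with $\|\nabla J(w)\|_2^2\le\epsilon$ with probability $2/3$ requires $\Omega(\epsilon^{-e_d+\eta})$ samples.*

By Markov's inequality, this also applies to the criterion $\mathbb E\|\nabla J\|_2^2\le\epsilon$. For that criterion the optimal exponent is $1$ up to four parameters, exceeds $1$ from nine parameters on, and is $3/2$ from 23 on. Appendix D proves this by hiding every critical point of a periodic function.

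## 4 Conclusion

In this paper, we determined the optimal sample exponent for reaching a stationary policy, essentially no worse than the initial one, when $d\le5$ or $d\ge12$. We do not know whether $e_d$ is optimal for $6\le d\le11$. Nor do we know whether the loss in dimension in Theorem 3 is necessary.

# Appendices

## A Supporting Lemmas

The proofs are in Appendix E.

**Lemma 1.** *Under Assumption 1, if $\alpha\le1$ is achievable, then $\tilde O(\epsilon^{-1-\alpha/2})$ samples yield an $\epsilon$-solution with probability $1-\epsilon^2$.*

**Lemma 2.** *Give finitely many items scores and positive weights. Mark each independently with probability $\min\{1,\mathrm{weight}/V\}$. The items that score higher than all marked items have expected total weight at most $V$.*

**Lemma 3.** *On instance $X$, let action $a$ return a Bernoulli variable with mean $\mu_X(a)\in[\frac14,\frac34]$. Let $(X,X')$ be exchangeable, with target sets satisfying $\mathbb P(Z_X\cap Z_{X'}\ne\emptyset)\le\frac1{10}$. Suppose that $D\ge0$ and, for all $a$,*
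$$(\mu_X(a)-\mu_{X'}(a))^2\le D(X,X',a)+D(X',X,a),\qquad\mathbb E[D(X,X',a)\mid X]\le\kappa .$$
*Then an adaptive algorithm that outputs a point of $Z_X$ with probability $2/3$ for every $X$ needs at least $1/(400\kappa)$ samples.*

**Lemma 4.** *Let $\mathcal D=\prod_i(1-\partial_i^2)^2$ and $\pi_w(a|s)=\prod_i\frac14(1+|a_i-w_i|)e^{-|a_i-w_i|}$. This class satisfies Assumption 1, and its Fisher matrix is a constant positive multiple of the identity. Let $\Phi$ be smooth and bounded with bounded derivatives, and suppose $|\mathcal D\Phi|\le\frac14$. In the MDP whose next state and reward are the same Bernoulli$(\frac12+\mathcal D\Phi(a))$ variable, $J=\frac12+\Phi$.*

## B Proof of Theorem 1

For $d\le4$, apply Lemma 4 to $2\sqrt\epsilon\sin w_1$ and $2\sqrt\epsilon\cos w_1$. Their squared gradients sum to $4\epsilon$, so they have no common solution. Lemma 3, applied to the two instances in random order, gives $\Omega(1/\epsilon)$.

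From now on $d\ge5$, $b=d-1$ and $R=20$. We write points as $x=(t,y)\in\mathbb R\times\mathbb R^b$ and call $t$ time. The size $K$ below is large, and $\lesssim$ hides constants depending on $d$ and the level $i$.

**Step 1.** *Constructing the path.* Let $p$ be a path in $\mathbb R^b$ that is 1-Lipschitz in the sup norm. A **room** with label $s$, lifetime $\lambda$ and half-widths $v_l\in(0,\infty]$ is the set
$$\{(t,y):\ t\le s+\lambda,\ \ |y-p(s)|\le2(t-s),\ \ |y_l-p_l(s)|\le v_l\text{ for all }l\}.$$
We call the second constraint its cone and the third its walls. Later cones lie inside earlier ones, and every point of the room satisfies $|y-p(t)|\le3\lambda$.

Every time on the path labels a **tube room**, which has lifetime $R$ and no walls. Let $G(x)$ be the largest label of a room containing $x$, or $0$ if there is none.

Set $\alpha_0=0$ and
$$\theta_i=\min\Big\{\frac2{4+\alpha_i},\frac4{d-2\alpha_i}\Big\},\qquad\alpha_{i+1}=1-\frac4d+\Big(1-\frac2d\Big)\alpha_i\theta_i.\tag{2}$$
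The update is increasing in $\alpha_i$, so the sequence increases. The second entry of the minimum gives $\alpha_{i+1}\le1-\theta_i+\alpha_i\theta_i\le1$, where the first inequality is an equality when that entry is the minimum. Hence the limit either equals $1$ or solves $d\alpha^2+(d+8)\alpha=4(d-4)$. In both cases $\lim(1+\alpha_i/2)\ge e_d$.

For level $i$ and size $K$, put $n=K^{\alpha_i}$ and $W=(K^3n^2)^{1/b}$. We define two kinds of random paths with rooms, **courses** and **chambers**, starting at the origin. Their durations are deterministic, and all draws are independent. A course will have duration $O(K)$ and $\Theta(n)$ forks, and its rooms will lie within $O(W)$ of the time axis. Also $W\lesssim K$.

*Course of level 0.* Move for time $W$ with a velocity uniform in $[-1,1]^b$. This draw is a **fork**.

*Chamber of level $i$, size $K$ and volume $V\ge K^4n^2$.* Put $P=\max\{K,V^{1/b}\}$ and $P'=(V/P)^{1/(b-1)}$, so that $W\lesssim P'\le P$.

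1. Run a course of level $i$ and size $K$, ending at time $t_1$.
2. Travel in a straight line to $(\Xi,0)$, with $\Xi$ uniform in $[-W,W]^{b-1}$. Arrive at a fixed time $t_2=t_1+O(W)$.
3. Move for time $P'$ with velocity $(\omega,0)$, with $\omega$ uniform in $[-1,1]^{b-1}$, and then rest.
4. From a time $t_3$ uniform in $[t_2+P,t_2+2P]$, move with unit speed in the positive $y_b$ direction until time $t_2+4P$.

Add three rooms:

* The **hall** has label $0$, lifetime $t_2+2R$ and half-widths $CW$.
* The **plate** has label $0$, lifetime $t_2+3P$, half-width $7R$ in $y_b$, and half-widths $CP'$ in the other coordinates.
* The **door** has label $t_3$, lifetime $11R$ and no walls.

Take $C$ large enough that the rooms of stages 1–2 stay at distance at least $2$ from the hall's walls. Also require the path to stay at distance at least $2$ from the hall's walls and the plate's wide walls during their lifetimes.

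The union $\Omega$ of hall and plate is deterministic and contains every room labeled before $t_3$. All rooms together have volume $\lesssim KW^b+PP'^{\,b-1}\lesssim V$.

*Course of level $i+1$ and size $K$.* Put
$$K'=K^{\theta_i},\qquad n'=K'^{\alpha_i},\qquad V=K^2n',\qquad\ell=V^{2/d}.$$
By (2), $V\ge K'^4n'^2$ and $K'\le\ell$. So a chamber of level $i$, size $K'$ and volume $V$ is defined and has duration $O(\ell)$.

A **block of height 0** rests for a time uniform in $[0,\ell]$ and runs such a chamber. It then rests until a fixed time $O(\ell)$ by which all the chamber's rooms have ended.

Let $W_k=2^{k/b}\ell$. A **block of height $k\ge1$** started at position $c$ does the following twice. It travels a straight leg to $c+\Xi$, with a fresh $\Xi$ uniform in $[-W_k,W_k]^b$, and then runs a block of height $k-1$. By summing a geometric series, the block stays within $O(W_k)$ of $c$. Each leg can thus be given a fixed duration $O(W_k)$, and the block lasts $O(2^k\ell)$.

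The course is a block of height $\lfloor\log_2(K/\ell)\rfloor$. It lasts $O(K)$ and has $\Theta(n'K/\ell)=\Theta(K^{\alpha_{i+1}})$ forks. Its width is of order $(K/\ell)^{1/b}\ell=K^{(3+2\alpha_{i+1})/b}\le K$, as required.

**Step 2.** *Bounding the effect of resampling.* Fix a realization $X$ and list its draws in order of use. For a fork $j$, obtain $X'$ by resampling draw $j$ and all later draws. Write $\mathbb E_j$ for this expectation and $q_j(u)$ for the supremum of the density of the resampled $p(u)$. Let $\Delta=(G_{X'}-G_X)_+$.

We prove the following by induction, for all $X$ and $x$:
$$\textstyle\sum_j\mathbb E_j\Delta(x)^2\lesssim\log K\quad\text{for courses and chambers},\tag{3}$$
$$\textstyle\sum_jq_j(\mathrm{end})\lesssim K^{-2}\log K\quad\text{for courses}.\tag{4}$$
To bound $\Delta^2$, we split the rooms of $X'$ into groups and add their contributions. Rooms laid down before the fork contribute nothing. A group with labels at most $u$ contributes at most $u^2$ times its probability of covering $x$.

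*Level 0.* Put $u=\min\{t,W\}$. The contribution is $\lesssim u^2\min\{1,u^{-b}\}\le1$ for $u>0$, and zero otherwise. Also $q_j(\mathrm{end})\le K^{-3}$.

*From a course to its chamber.* For $u\ge t_3$ we have $p(u)=(\Xi+P'\omega,\,u-t_3)$. Since $PP'^{\,b-1}=V$, every fork satisfies
$$q_j(\mathrm{end})\lesssim1/V,\qquad\mathbb P_j(x\text{ lies in a room})\lesssim1/V\quad(x\notin\Omega).\tag{5}$$

For (3), stage 1 is covered by induction. On the first half of stage 2 we have $q_j(u)\le2^bq_j(t_1)$, so (4) bounds its contribution.

Any later room covering $x$ forces $|p(u)-y|\le33R$, where $u=\min\{t,t_2+4P\}$. By the randomness of $\Xi$, this has probability $\lesssim W^{1-b}\le1/(K^2n)$, because $b\ge4$. That suffices when $u\le2t_2+4K$. Otherwise $P>K$, so $P'=P$. The randomness of $\omega$ then gives probability $\lesssim u^{1-b}$, and the total contribution is $\lesssim nu^{3-b}\le1$.

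*From chambers to the next course.* We first show that, for every time $u$,
$$\sum_{j:\ \text{the chamber of }j\text{ has ended by }u}q_j(u)\lesssim\frac{n'}V\log K=K^{-2}\log K.\tag{6}$$
Let $k$ be the height of the lowest block containing both $j$ and $u$. Each $k$ accounts for $O(2^kn')$ forks.

* If $k=0$, then $q_j(u)\lesssim1/V$ by (5).
* If $k\ge1$ and $u$ is past the midpoint of that block's second leg, then $p(u)$ contains the leg's fresh $\Xi$ as an independent summand with coefficient at least $\frac12$. Thus $q_j(u)\le W_k^{-b}\le2^{-k}/V$.
* For all remaining forks, $u$ lies in the first half of one and the same leg, which starts at a time $u_0$. Then $q_j(u)\le2^bq_j(u_0)$. Since $u_0$ is the end of a block, the first two cases apply to it.

Summing proves (6), and hence (4).

Now fix $x=(t,y)$. At most one block $\mathcal B$ of height 0 is running at time $t$, and no other block's chamber can cover $x$. There are three groups of rooms.

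* *The fork's own chamber.* Only the $O(n')$ forks in $\mathcal B$ matter, and resampling does not move this chamber's set $\Omega$. If $x\in\Omega$, then $G_X(x)$ is at least the chamber's entry time, and (3) for the chamber applies. Otherwise (5) gives a total $\lesssim n'K^2/V=1$.
* *Later chambers.* Let $k\ge1$ be the height of the lowest block containing $j$ and $\mathcal B$. A fresh $\Xi$ and a fresh resting time translate the chamber of $\mathcal B$ uniformly over a set of volume at least $\ell W_k^b=2^kV^2$. So it covers $x$ with probability $\lesssim2^{-k}/V$. Each $k$ contributes $O(1)$.
* *Later tube rooms outside chambers.* By (6) at the smaller of $t$ and the end time, these contribute $O(\log K)$.

This proves (3).

**Step 3.** *Excluding other stationary points.* The final path rests at $0$ on $[0,2R]$ and then runs a course of level $i$ and size $K$, ending at time $t_*$. Extend it by constants on both sides. Add a room without walls, labeled $2R$ and ending at $t_*+R$. It contains all rooms of the course, so (3) still holds. Define
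$$F(t,y)=2G(t,y)-|t-R|-\|y\|_1/(4b).$$

Let $x=(t,y)$ lie outside the box $\{|t-t_*|\le R+1,\ |y-p(t_*)|\le R\}$, and put $Q=x+[-1,1]^d$. We find a direction $\xi$ with $|\xi|\le2$ along which $F$ increases at rate at least $1/(4b)$ throughout $Q$. If $t\ge R+1$ and no room meets $Q$, take $\xi=(-1,0)$. The following cases cover the rest.

*Case 1: $|y-p(t)|\le R-2$ and $t\le t_*-1$.* For $x'=(t',y')\in Q$, let $\tau(x')$ be the last time whose cone contains $x'$. Then $\tau\ge t'-R$, so the tube rooms give $G=\tau_+$. The Lipschitz property gives $\tau(t'+u,y')\ge\tau(t',y')+2u/3$ for $u\geq 0$. Since $\tau\ge0$ when $t'\ge R$, the direction $(1,0)$ has rate at least $1/3$.

*Case 2: $|y-p(t)|>R-2$ and $t<R+1$.* Only tube rooms centered at $y=0$ can meet $Q$. Move a largest coordinate of $y$ toward zero.

*Case 3: $|y-p(t)|>R-2$ and $t\ge R+1$.* Let $s^*$ be the largest label of a room meeting $Q$. Then $|y-p(t)|\le5+3(t-s^*)$, so $t\ge s^*+2$. Take
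$$\xi=\big(-1,\ -2\,\mathrm{sgn}(y-p(s^*))\big).$$
The last two terms of $F$ increase at rate at least $\frac12$. It remains to show that $G$ does not decrease. Consider a room with label $s$ that meets $Q$. Its lifetime constraint is preserved along $\xi$.

Take any other constraint, which bounds $\varsigma y'_l$ from above for some sign $\varsigma$. If $\varsigma(y_l-p_l(s^*))>0$, then $\varsigma\xi_l=-2$ and the constraint is preserved. Otherwise $\varsigma y'_l\le\varsigma p_l(s^*)+1$ on $Q$. A cone constraint then holds on all of $Q$, because $1+s^*-s\le2(t'-s)$. So does a wall constraint, provided $p(s^*)$ is at least $1$ inside the wall.

Since $s^*$ lies within the room's lifetime, this proviso can fail only for the narrow walls of a plate. In that chamber's coordinates we then have $|p_b(s^*)|>6R$, and there are two possibilities.

* If $s^*\le t_2$, the room labeled $s^*$ belongs to stages 1–2. So $Q$ satisfies the hall's wall and lifetime constraints. Within $Q$, the plate is contained in the hall, which has the same label.
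* If $s^*>t_3+6R$, the room labeled $s^*$ is a tube room. As $Q$ meets both it and the plate, $s^*-t_3\le9R+2$. On $Q$ we then have $t'\le t_3+10R+4$ and $|y'-p(t_3)|\le2R+2+s^*-t_3\le2(t'-t_3)$. So $Q$ lies in the door, which has a larger label than the plate.

Either way the plate can be deleted without changing $G$ on $Q$. This finishes Case 3.

**Step 4.** *Building the MDP.* Let $g_X(t,y)=2G_X(t+R,4by)$, so that $g_X(x)-\|x\|_1=F(t+R,4by)$. Let $\rho$ be a smooth even probability density supported in $[-\frac1{8b},\frac1{8b}]$. Put $\Gamma_X=g_X*\rho^{\otimes d}$ and $\psi=|\cdot|*\rho$. By Step 3,
$$\Big\|\nabla\Big(\Gamma_X(x)-\sum_l\psi(x_l)\Big)\Big\|_2\ge c>0\quad\text{for }x\notin Z_X,\tag{7}$$
where $Z_X$ is the exceptional box in the new coordinates and $c$ depends only on $d$.

Choose $N\asymp K$ such that every $\Gamma_X$ is supported in $[-N,N]^d$ and takes values in $[0,N]$. Let $\psi_N=\min\{|\cdot|,4N\}*\rho$ and $\Phi_X=\Gamma_X-\sum_l\psi_N(x_l)$. Then $|\mathcal D\Phi_X|\le C_0N$ for a constant $C_0$. Apply Lemma 4 to $\Phi_X/(4C_0N)$, with $w_0=0$. Choose $K\asymp\epsilon^{-1/2}$ so that $4C_0N\sqrt\epsilon<c$.

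We have $\Phi_X(0)\ge-1$, while $\Phi_X\le1-3N$ outside $[-3N,3N]^d$. So every $\epsilon$-solution lies in this cube, and by (7) it lies in $Z_X$.

Obtain $X'$ by resampling $X$ at a uniformly random fork. The pair is exchangeable, and by (4) the boxes $Z_X$ and $Z_{X'}$ meet with probability $o(1)$. By Cauchy–Schwarz, Lemma 3 applies with
$$D(X,X',a)=\frac{C}{N^2}\int_{|x-a|\le1}(g_{X'}-g_X)_+^2\,dx .$$
By (3) we may take $\kappa\lesssim K^{-2-\alpha_i}\log K$. Thus $\Omega(\epsilon^{-1-\alpha_i/2}/\log(1/\epsilon))$ samples are needed. Taking $i$ large proves the theorem. ∎

## C Proof of Theorem 2

By Lemma 1, it suffices to establish achievable exponents.

**Step 1.** *Basic exponents.* Repeating Best on the neighbors of $x$ at precision $1$ achieves $\alpha=1$.

Next fix a small $\eta>0$, and for a climb of size $k$ put $B=k^\eta$. For sizes $g\le10B$, use the method just given. For larger $g\le k$, put $h=g/(10B)$ and run Localize$(g)$, Hop$(g^{d/2},h)$ and Finish$(h)$, performing both climbs recursively. The depth, the number of calls and the slack are bounded in terms of $\eta$. Each call costs $O(B^2\max\{1,g^{d/2-2}\})$. So every $\alpha>\max\{0,d/2-2\}$ is achievable, which settles $d\le4$.

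**Step 2.** *Maintaining filters for $d=5$.* Let $\alpha\le\frac12$ be the infimum of the achievable exponents. Suppose for contradiction that $\alpha>(\sqrt{249}-13)/10=2(e_5-1)$. Put $\theta=2/(4+\alpha)$. Then
$$\delta:=5\alpha-3\alpha\theta-1=\frac{5\alpha^2+13\alpha-4}{4+\alpha}>0,\qquad\delta':=6\alpha+3\alpha\theta-2>0 .$$
The second inequality holds because $\delta'$ increases with $\alpha$ and is positive at $0.277$.

We construct a faster climb of large size $N$. Let $\kappa=\min\{\delta/3,\delta'/9,\alpha\theta\}$. Fix a large integer $L$, and put $\eta=(1-\theta)/L$ and
$$B=N^\eta,\quad M=N^\kappa,\quad h_j=NB^{-j},\quad r_j=N(h_j/N)^\alpha,\quad V_j=MN^{3-\alpha}(h_j/N)^{4\alpha}.$$
Write $K=h_L=N^\theta$, $n=K^\alpha$ and $\ell=r_L$. Direct substitution gives
$$K^4n=N^2,\quad n\ge M,\quad V_j=\frac{Mr_j^5}{N^2h_j^\alpha},\quad V_L=MN^{2-\delta}n,\quad\frac{\ell^5}{N^{3+\alpha}n^8}=N^{-\delta'}.\tag{8}$$
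Since $4\alpha\le2$, the ratio $V_j/h_j^2$ is nondecreasing in $j$. In this appendix $\lesssim$ hides constants depending on $L$ and a factor $B^C$, where $C$ is absolute.

An **old climb** is one with the achievable exponent $\alpha(1+\eta/2)$. At sizes up to $10h_{j+1}$ it costs $O(h_j^\alpha B^{-\alpha/2})$.

The climb $\mathsf P_j$, of size $r_j$, runs Localize$(r_j)$ and Hop$(V_j,h_{j+1})$, which creates a filter $U_j$. This Hop uses an old climb and tests $U_0,\dots,U_{j-1}$ in order. If $j<L$, the procedure then calls $\mathsf P_{j+1}$ up to $\lceil B^\alpha\rceil$ times. If $j=L$, it calls the climb $\mathsf Q(\ell)$ of Step 3.

Every cost below is linear in the filter sizes, and the numbers of calls have deterministic bounds. By (1), we may thus replace $|U_j|$ by $V_j$ in expected costs. The queries of Hop in $\mathsf P_j$ cost
$$\lesssim\frac1{V_j}\Big(\frac{r_j^5}{N^2}+\sum_{l\le j}\frac{V_l}{h_l^2}\Big)\lesssim\frac{h_j^\alpha}M.\tag{9}$$

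**Step 3.** *Climbing inside the filters.* We define the climb $\mathsf Q(g)$ of size $g\le\ell$. For $g\le K/B$, use an old climb. Otherwise run Localize$(g)$, put $h=g/(10B)$, and use $\mathsf Q(g/B)$ for all climbs of size $10h$. The procedure ends with Hop$(g^2n/M,h)$ and Finish$(h)$. We show that its own queries cost $\lesssim n/M$. This is immediate for Finish.

*Case 1: $g^3\le N^2n^2/M^2$.* Let Hop test, in order, all $U_j$ with $h_j\ge g$. The last of them has $h_j\le Bg$. By (8) and $g>K/B$, Hop costs
$$\lesssim\frac M{g^2n}\Big(\frac{g^5}{N^2}+\frac{V_L}{K^2}\Big)\lesssim\frac nM+M^2N^{-\delta}n\lesssim\frac nM.$$

*Case 2: $g^3>N^2n^2/M^2$.* Before Hop, we restrict $f$ to a small known set. Put
$$V=\frac{Mg^5}{N^2n}\le V_L,\qquad\sigma=\Big\lceil\frac{M^2g^3}{N^2n^2}\Big\rceil .$$
Then $\sigma g^2\asymp MV/n\le N^2$.

Partition $\mathbb Z^5$ into tiles of side $\sigma$ with a uniformly random shift. A **rim point** is a point with a neighbor in another tile. Give rim points weight $\sigma$ and other points weight $1$. Each point has expected weight at most $11$, and each tile has $O(\sigma^4)$ rim points. Now do the following.

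1. Mark each point of the domain with probability $\min\{1,\mathrm{weight}/V\}$, and test the marked points against $U_0$. Let $S$ consist of the rims of the tiles containing a marked point of $U_0$.
2. Run Best$(S,h)$ and a climb of size $10h$. Now $f(x)\ge\tau+5h$, where $\tau=\max_Sf$.
3. Explore from $x$ through neighbors in the domain. Accept $z$ if $z\in U_0$ and, when $z$ is a rim point, also $\hat f_h(z)\ge\hat f_h(x)-2h$. Let $A$ be the accepted set. Rejected points have value below $f(x)$, so we may run Restrict$(A)$.

Score each domain point of $U_0$ by the maximum of $f$ on the rim of its tile. Let $Y$ consist of the points with score above $\tau$, together with the tile of $x$. By Lemma 2, $Y$ has expected weight $O(V+\sigma^5)$.

Accepted rim points have value above $\tau$, and a new tile can be entered only through its rim. Hence $A\subset Y$. Each query of precision $h$ in the exploration is made at a rim point of $Y$ or at a neighbor of one. The three operations, excluding the climb, therefore cost
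$$\lesssim\frac{g^5}{VN^2}+\frac{V_0\,\sigma^4}{Vg^2}+(V+\sigma^5)\Big(\frac1{N^2}+\frac1{\sigma g^2}\Big).$$
The first term equals $n/M$. By (8), the second is
$$\lesssim\frac{M^8g^5}{N^{3+\alpha}n^7}\le M^8N^{-\delta'}n\le\frac nM.$$
The third is $\lesssim V/(\sigma g^2)+\sigma^4/g^2$. Here $V/(\sigma g^2)\le n/M$, and $\sigma^4/g^2$ is at most the second term because $V\le V_0$.

The bound on the third term also gives $\mathbb E|A|\lesssim N^2n/M$. So the final Hop, run on $A$ without filters, costs $\lesssim 1+N^2/g^4\lesssim n/M$, since $g\ge N^{2/3}$.

**Step 4.** *Adding the costs.* There are $O((N/h_j)^\alpha)$ calls to $\mathsf P_j$. Each call to $\mathsf Q$ makes at most three recursive calls, and the recursion has bounded depth. So each $\mathsf P_L$ leads to $O(1)$ calls of $\mathsf Q$, and the slack stays bounded. By (9) and Step 3, $\mathsf P_0$ is a climb of size $N$ with expected cost
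$$O\big(N^\alpha(B^{-\alpha/2}+B^C/M)\big).$$
For $L$ large enough that $C\eta<\kappa$, this achieves an exponent below $\alpha$, a contradiction. ∎

## D Proof of Theorem 3

Let $d'\ge2d-1$, and take $\Gamma_X,\psi,\rho,N$ from Appendix B. Put $\Lambda=\mathrm{dist}(\cdot,100N\mathbb Z)*\rho$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, supported in $[-5,5]$, and satisfy $|\chi'|\le\frac12$.

For each $z\in(50N\mathbb Z)^{d'}$, fix a set $I_z$ of $d$ coordinates on which $z/(50N)$ has constant parity. Let $\varsigma_z=1$ if that parity is odd and $\varsigma_z=-1$ otherwise. Define
$$\Phi_X(x)=\sum_l\Lambda(x_l)+\sum_z\varsigma_z\,\Gamma_X\big((x-z)_{I_z}\big)\prod_{l\notin I_z}\chi\Big(\frac{x_l-z_l}N\Big).$$
The terms of the second sum have disjoint supports.

Let $z$ be the lattice point nearest to $x$. If $|x_l-z_l|\ge N$ for some $l\notin I_z$, then $|\partial_l\Phi_X|\ge\frac12$. Otherwise the gradient in the coordinates $I_z$ is, up to sign, the gradient in (7) at $(x-z)_{I_z}$.

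So any point with gradient norm below $\min\{c,\frac12\}$ yields a point of $Z_X$, through a map that does not depend on $X$. We still have $|\mathcal D\Phi_X|=O(N)$. Lemmas 3 and 4 now apply as in Step 4 of Appendix B, with the integral defining $D$ centered at $(a-z)_{I_z}$ for the lattice point $z$ nearest to $a$. ∎

## E Proof of Supporting Lemmas in Appendix A

**Proof of Lemma 1.** Put $\delta_0=\sqrt\epsilon/10$ and $J_H(w)=\mathbb E_w\mathcal R$, where $\mathcal R=(1-\gamma)\sum_{t<H}\gamma^tr_t$. Since $\|\nabla\mathbb E_wr_t\|_2\le(t+1)C_\phi$, some $H=O(\log(1/\epsilon))$ brings $J_H$ and $\nabla J_H$ uniformly within $\delta_0$ of $J$ and $\nabla J$. Their Lipschitz constants are $O(H)$ and $O(H^2)$.

Divide $\mathbb R^d$ into closed cubes of side $1/H$, indexed by $\mathbb Z^d$. Draw trajectories of length $H$ using the center of a cell. For any $w$ in that cell, the likelihood ratio $\omega$ is computable and at most $e^{C_\phi\sqrt d}$. So $\omega\mathcal R$ and $\omega\mathcal R\sum_{t<H}\phi_w(s_t,a_t)$ are unbiased for $J_H(w)$ and $\nabla J_H(w)$, and are bounded by $O(1)$ and $O(H)$. Apply Hoeffding's inequality on a net. For $\delta\in[\epsilon,2]$, it follows that $\tilde O(\delta^{-2})$ samples estimate both within $\delta$ on the whole cell, except with probability $\epsilon^{10}$.

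Let $c\geq 1$ be the slack of the climb. Put $N=4cH/\delta_0$ and $f(z)=N\max_{\text{cell }z}J_H$. A query of precision $h$ takes $\tilde O(N^2/h^2)$ samples, and we store each answer. Since $0\le f\le N$, a climb of size $2N$ from the cell of $w_0$ must return a peak.

Restart the climb whenever it exceeds twice its expected-cost bound, at most $O(\log(1/\epsilon))$ times. This uses $\tilde O(N^{2+\alpha})$ samples and $\tilde O(N^3)$ queries. Replacing inaccurate answers by exact ones defines a valid table, and the run agrees with the run on that table except with probability $\tilde O(N^3\epsilon^{10})$.

Let $w^\circ$ maximize $J_H$ on the peak cell. On the Euclidean ball of radius $1/H$ about $w^\circ$, we have $J_H\le J_H(w^\circ)+c/N$. Hence $J_H(w)-2cH^2\|w-w^\circ\|_2^2/N$ attains its maximum over this ball at an interior point $w^\dagger$. That point satisfies
$$\|\nabla J_H(w^\dagger)\|_2\le4cH/N=\delta_0,\qquad J_H(w^\dagger)\ge J_H(w^\circ)\ge J_H(w_0).$$

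Estimate $J_H$ and $\nabla J_H$ within $\delta_0$ on the peak cell and its neighbors. Among points with estimated gradient norm at most $2\delta_0$, output one with the largest estimated value. The point $w^\dagger$ qualifies. So the output has $\|\nabla J\|_2\le4\delta_0$ and $J\ge J(w_0)-4\delta_0$. ∎

**Proof of Lemma 2.** Sort the items by decreasing score, with weights $v_i$ and marking probabilities $p_i$. A counted item is unmarked, and so are all its predecessors. The expected weight is therefore at most
$$\sum_iv_i\prod_{l\le i}(1-p_l)\le V\sum_ip_i\prod_{l<i}(1-p_l)\le V.\qquad∎$$

**Proof of Lemma 3.** Let $\mu^\circ(a)=\mu_{X'}(a)$ if $D(X,X',a)\ge D(X',X,a)$, and let $\mu^\circ(a)=\mu_X(a)$ otherwise. Then
$$(\mu_X-\mu^\circ)^2\le2D(X,X',\cdot),\qquad(\mu_{X'}-\mu^\circ)^2\le2D(X',X,\cdot).$$
Let $P_X,P_{X'},P^\circ$ be the laws of a run with $T$ samples. On $[\frac14,\frac34]$, the Bernoulli divergence is at most $\frac{16}3$ times the squared difference of the means. The chain rule gives
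$$\mathrm{KL}(P_X\|P^\circ)\le\tfrac{32}3\,\mathbb E_{P_X}\sum_{t\le T}D(X,X',a_t).$$
The law $P_X$ does not depend on $X'$, so the right side has mean at most $\frac{32}3T\kappa$. The same holds with $X$ and $X'$ exchanged. Pinsker's inequality yields $\mathbb E\,\mathrm{TV}(P_X,P_{X'})\le2\sqrt{16T\kappa/3}$.

Disjoint target sets force $\mathrm{TV}(P_X,P_{X'})\ge\frac13$, so this mean is at least $0.3$. Hence $T\kappa\ge1/400$. ∎

**Proof of Lemma 4.** The score has coordinates $(a_i-w_i)/(1+|a_i-w_i|)$. These are bounded by $1$ and 1-Lipschitz in $w_i$. Under $\pi_w$ they are independent and centered, with a common law that does not depend on $w$.

Each factor of $\pi_w$ is a translate of $\frac12e^{-|u|}$ convolved with itself. Integration by parts gives $\frac12e^{-|u|}*(v-v'')=v$ for bounded smooth $v$ with bounded derivatives. Thus $\mathbb E_{a\sim\pi_w}\mathcal D\Phi(a)=\Phi(w)$, and every reward has mean $\frac12+\Phi(w)$. ∎
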